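# Minimax-Optimal Dynamic Pricing with Outlier Customers, and Square-Root Regret Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a retailer who sells a limited inventory over $T$ periods, learns a nonparametric demand curve, and meets arbitrary outlier customers in an unknown fraction $\varepsilon$ of the periods. Chen and Wang (2023) proved regret $\widetilde O(\sqrt T+\varepsilon T)$ for large $T$. They assumed bi-Lipschitz demand, smooth and strongly concave revenue, and a clearance price different from the revenue-maximizing price. We improve their theorem in two ways with one policy. First, for their demand curves, the regret is $O(\sqrt T+\varepsilon T)$ for every horizon, inventory level, and outlier fraction, which matches the lower bound up to a constant. Second, the Lipschitz, smoothness, and strong concavity conditions can all be dropped. On a class containing every regular demand curve, the regret is $O(\sqrt T\log^2T+\varepsilon T)$ with an absolute constant, and another tuning gives $O(\sqrt T\log T+\varepsilon T)$. The main tool is a signed extrapolation scheme that uses concavity only below the optimal price. We also show that some logarithmic factor is necessary on the larger class, and we give a negative answer to Chen and Wang's question on fully adversarial demand.

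**Keywords:** dynamic pricing • adversarial corruption • inventory constraints • minimax regret

## 1. Introduction

A retailer who learns demand from sales relies on two kinds of assumptions. One is that customers follow a common demand curve, and the other is that this curve has a convenient shape. Chen and Wang (2023) relaxed the first by letting an adversary replace the curve in $\varepsilon T$ of the $T$ selling periods. Their work leaves two questions. What is the exact cost of these outliers? And how much structure does the typical demand curve need?

Their policy estimates the revenue-maximizing price $p^o$ and the inventory-clearing price $p^c$, decides which is larger, and runs an algorithm designed for that case. Their main result (Theorem 4) bounds the regret by $\widetilde O(\sqrt T+\varepsilon T)$, with logarithmic factors on both terms. It requires $p^c\ne p^o$, $\varepsilon\le T^{-\alpha}$ for some $\alpha>0$, and a horizon that is large relative to $1/|p^c-p^o|$. It also requires two-sided bounds on the slope of demand and on the curvature of revenue.

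Our policy never decides between the two cases. It keeps weights on hypotheses of both kinds and gives each hypothesis a *score* that is affine in the demand curve. The scores have three properties:

1. A true hypothesis scores at least the revenue it promises.
2. For every demand curve, including an outlier's, the weighted average score equals the policy's expected revenue net of an inventory charge.
3. The coefficients of every score are bounded by an absolute constant in $\ell_1$ norm.

The first two properties reduce pricing to online linear optimization. The third makes each outlier cost only a constant. To remove the last logarithmic factor for smooth demand, we let a coarse price grid compete with the hypotheses. Table 1 compares the resulting bounds with earlier ones.

**Table 1.** Order of the regret. The parameter $\theta$ tunes our policy.

| Result | Typical demand | Inventory limit | Outliers | Regret |
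|---|---|---|---|---|
| Chen and Wang (2023) | Smooth, $p^c\neq p^o$, large $T$ | Yes | $\varepsilon\le T^{-\alpha}$ | $(\sqrt T+\varepsilon T)\,\mathrm{polylog}\,T$ |
| Singla and Wang (2024) | Half-concave | No | None | $\sqrt T\log T$ |
| Theorem 1, $\theta=1$ | Smooth | Yes | Any $\varepsilon$ | $\sqrt T+\varepsilon T$ |
| Theorem 1, $\theta=1$ | One-sided concave | Yes | Any $\varepsilon$ | $\sqrt T\log^2T+\varepsilon T$ |
| Theorem 1, $\theta=\ln T$ | One-sided concave | Yes | Any $\varepsilon$ | $\sqrt T\log T+\varepsilon T$ |

Section 2 reviews related work, and Section 3 states the model. Section 4 develops the extrapolation scheme, and Section 5 adds inventory. Section 6 gives the policy and the main theorem. Section 7 gives lower bounds, and Section 8 concludes. Deferred proofs follow the references.

## 2. Related Work

Three lines of work bear on our results.

### 2.1. Literature on Pricing with Demand Learning

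The fluid benchmark is due to Gallego and van Ryzin (1994). For smooth unknown demand without outliers, Besbes and Zeevi (2009) obtained sublinear regret, Wang et al. (2014) reached $\widetilde O(\sqrt T)$, and Lei et al. (2014) removed the logarithm. The use of about $T^{1/4}$ prices with quadratically growing revenue gaps goes back to Kleinberg and Leighton (2003).

For regular demand and $k$ units of stock, Babaioff et al. (2015) proved a distribution-independent bound $\widetilde O(k^{2/3})$. Singla and Wang (2024) discovered that the revenue of a regular distribution is concave in price below its maximizer. They used this *half-concavity* in an elimination algorithm with regret $O(\sqrt T\log T)$, without inventory or outliers. We take the shape property from them, and we attain their rate with both features present.

### 2.2. Literature on Adversarial Corruptions and Resource Constraints

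Lykouris et al. (2018) introduced corrupted stochastic bandits. Our coarse grid uses the Tsallis regularizer and the self-bounding argument of Zimmert and Seldin (2021), which Chen and Wang (2023) applied to pricing with sufficient inventory. Our inventory charge is a standard dual variable (Castiglioni et al. 2022, Immorlica et al. 2022, Balseiro et al. 2023).

Gupta et al. (2025), Kalupahana et al. (2026), and Castiglioni and Stradi (2026) sharpened the dependence on corruption in pricing. They study noiseless valuations and unlimited supply, so their results do not cover an unknown demand curve. To our knowledge, Chen and Wang's theorem is the best previous bound for the present model.

### 2.3. Literature on Convex Bandits

Bubeck et al. (2017) pass exponential weights through a kernel that depends on the current weights. Lattimore and György (2023) use optimistic surrogates formed by extrapolation. Section 4 builds on both ideas. These methods, and the perturbation-tolerant method of Cheng et al. (2026), need an underlying loss that is convex on the whole domain. Revenue need not be concave in price, so we construct a kernel that extrapolates from one side only.

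## 3. Model Primitives

Prices lie in $[\underline p,1]$, where $0\le \underline p<1$, and we write $\omega=1-\underline p$. The horizon is $T\ge3$. The initial inventory is $x_0T$, with $x_0\in(0,1]$. Typical customers have an unknown demand curve $f_0:[\underline p,1]\to[0,1]$.

### 3.1. Outliers and Admissible Policies

In period $t$, an adversary uses the history to choose a measurable curve $f_t:[\underline p,1]\to[0,1]$ and a number $c_t\ge\sup_p|f_t(p)-f_0(p)|$. The retailer, who sees only past prices and sales, then draws a price $p_t$. Demand lies in $[0,1]$ and has mean $f_t(p_t)$ given everything so far. The sale $d_t$ is the smaller of demand and remaining stock.

Let $\mathbb E_t$ denote conditional expectation just before $p_t$ is drawn, and put
$$C=\mathbb E\sum_{t=1}^Tc_t .$$
The model of Chen and Wang is the case in which $f_t=f_0$ outside at most $\varepsilon T$ periods. There we can take $C\le\varepsilon T$.

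### 3.2. Assumptions and Regret

We use their benchmark and their definition of regret:
$$r^*=\max_p\,p\min\{f_0(p),x_0\},\qquad \mathfrak R_T=Tr^*-\mathbb E\sum_{t=1}^Tp_td_t. \tag{1}$$
Write $R(p)=pf_0(p)$. We consider two classes of curves.

**Assumption 1 (One-Sided Concavity).** *The curve $f_0$ is nonincreasing. The maximum in (1) is attained at a price $p^*$ such that either $f_0(p^*)\ge x_0$ or $R$ is concave on $[\underline p,p^*]$.*

**Assumption 2 (Smoothness and Strong Concavity).** *We have $f_0(\underline p)=1$ and $f_0(1)=0$. There are positive constants $\underline L_p,\overline L_p,\sigma,M$ such that*
$$\underline L_p(p'-p)\le f_0(p)-f_0(p')\le\overline L_p(p'-p)\quad\text{for }p<p',$$
*and $r(d)=df_0^{-1}(d)$ is twice continuously differentiable on $(0,1)$ with $\sigma^2\le-r''\le M^2$.*

Chen and Wang's first two assumptions imply Assumption 2 after prices are rescaled. Assumption 1 is much weaker. It allows kinks, jumps, flat revenue, and several local maxima above $p^*$.

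Call $f_0$ *regular* if it is a continuous, strictly decreasing map onto $[0,1]$ and $r$ is concave. The next lemma adapts Singla and Wang's observation to our setting.

**Lemma 1.** *A regular curve satisfies Assumption 1 for every $x_0$. In particular, Assumption 2 implies Assumption 1.*

From here on, $O(\cdot)$ hides only absolute constants.

## 4. Extrapolation Without an Inventory Constraint

Suppose that we hold weights $w_k$ on equally spaced prices, where index $k$ represents the claim that revenue is concave up to the $k$th price. Linear extrapolation from lower prices then gives an upper bound on the revenue at that price.

Extrapolation has negative coefficients, however. The weighted average of the extrapolations must be nonnegative if it is to serve as a distribution of prices. It must also have few atoms if we are to estimate all extrapolations from one sale. The next lemma meets both requirements.

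**Lemma 2.** *Let $N\ge2$, and let $w_0,\dots,w_{N-1}\ge\gamma>0$ have sum at most one. Put $W_k=\sum_{i\le k}w_i$. One can construct vectors $A_k$, supported on $\{0,\dots,k\}$, such that the following hold with $\nu=\sum_kw_kA_k$.*

1. *$\sum_bA_k(b)=1$ and $\|A_k\|_1\le3$.*
2. *$\sum_bA_k(b)\rho(b)\ge\rho(k)$ for every concave $\rho:[0,k]\to\mathbb R$.*
3. *$\nu$ is nonnegative, has $O(\log(N/\gamma))$ atoms, and satisfies $\sum_kw_k|A_k(b)|\le7\nu(b)$ for every $b$.*
4. *$\sum_{i\le b}\nu(i)\le\frac32W_b$ for every $b$.*

**Proof of Lemma 2.** *Step 1: Blocks.* Put
$$\Phi_k=\sum_{i<k}w_i(k-i)=\sum_{i<k}W_i .$$
Split the indices into blocks from left to right. A block $I_a$ starts at the first unused index $a$, called its *anchor*. It ends at the last index $a'$ with $W_{a'}\le\frac32W_a$ and $\Phi_{a'}\le\frac32\Phi_a$. The first block is $\{0\}$.

For $k\ge1$ we have $\gamma^2\le W_k\Phi_k\le N$, and this product grows by a factor of at least $3/2$ from one anchor to the next. Hence there are $O(\log(N/\gamma))$ anchors.

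Let $m_a=\sum_{k\in I_a}w_k(k-a)$. The definition of a block gives
$$(a'-a)W_a\le\Phi_{a'}-\Phi_a\le\tfrac12\Phi_a,\qquad m_a\le\tfrac12W_a(a'-a)\le\tfrac12(\Phi_{a'}-\Phi_a)\le\tfrac14\Phi_a. \tag{2}$$

*Step 2: Construction.* Let $e_b$ be the $b$th unit vector, and let $a(k)$ be the anchor of the block containing $k$. Set $A_0=e_0$. On reaching an anchor $a\ge1$, assume inductively that:

- each $A_k$ with $k<a$ is supported on anchors at most $k$, has total mass one, and satisfies $\sum_b bA_k(b)=k$;
- the vector $\mu_a=\sum_{k<a}w_k\big(A_k-\tfrac12e_{a(k)}\big)$ is nonnegative.

Both statements hold for $a=1$. The mass of $\mu_a$ is $|\mu_a|=W_{a-1}/2$. Summing the bound on $m$ in (2) over the earlier blocks gives
$$\Lambda_a:=\sum_b\mu_a(b)(a-b)=\tfrac12\Phi_a-\tfrac12\sum_{k<a}w_k(k-a(k))\ge\tfrac14\Phi_a>0. \tag{3}$$
For $k\in I_a$, define
$$A_k=(1+\chi_k)e_a-\chi_k\frac{\mu_a}{|\mu_a|},\qquad \chi_k=\frac{(k-a)|\mu_a|}{\Lambda_a}.$$
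This vector has mass one and mean $k$. By (2) and (3), $0\le\chi_k\le1$.

Adding the block $I_a$ to the sum that defines $\mu_a$ produces
$$\Big(1-\frac{m_a}{\Lambda_a}\Big)\mu_a+\Big(\frac{w(I_a)}2+\frac{m_a|\mu_a|}{\Lambda_a}\Big)e_a ,$$
where $w(I_a)=\sum_{k\in I_a}w_k$. This is nonnegative because $m_a\le\Phi_a/4\le\Lambda_a$, so the induction continues. After the last block, nonnegativity says that
$$\nu(a)\ge w(I_a)/2\quad\text{for every anchor }a. \tag{4}$$

*Step 3: Verification.* Property 1 follows from $\chi_k\le1$.

Property 2 is trivial for $k=0$. For $k\in I_a$ with $a\geq1$, the probability vector $(e_k+\chi_k\mu_a/|\mu_a|)/(1+\chi_k)$ has mean $a$. Jensen's inequality for this vector is property 2.

At an anchor $a$, the entry $A_k(a)$ is positive only if $k\in I_a$, and it is then at most $2$. By (4),
$$\sum_kw_k|A_k(a)|=2\sum_kw_kA_k(a)^+-\nu(a)\le4w(I_a)-\nu(a)\le7\nu(a).$$
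All the vectors vanish off the anchors, so property 3 holds.

Finally, let $b\in I_a$. The vector $A_k$ puts mass one on $\{0,\dots,b\}$ if $k\le a'$, and nonpositive mass there otherwise. Thus $\sum_{i\le b}\nu(i)\le W_{a'}\le\frac32W_b$. □

Property 4 says that $\nu$ does not move too much weight toward low prices. We use it next to account for inventory.

## 5. Dynamic Pricing with Inventory Constraints

### 5.1. A Regret Decomposition

Call a period *active* if it begins with at least one unit of stock. The active periods are $1,\dots,\tau$ for some random $\tau\le T$, and sales equal demand in all of them. Prices after $\tau$ may be arbitrary. Define
$$L(p,\lambda;f)=pf(p)+\lambda(x_0-f(p))=px_0+(p-\lambda)(f(p)-x_0).$$
Starting from $\lambda_1=0$, update the inventory charge by
$$\lambda_{t+1}=\mathrm{Proj}_{[0,1]}\big(\lambda_t+(d_t-x_0)/\sqrt T\big). \tag{5}$$
The following standard argument reduces the analysis to the quantity
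$$G=\mathbb E\sum_{t\le\tau}\big[r^*-L(p_t,\lambda_t;f_t)\big].$$

**Proposition 1.** *Every policy satisfies $\mathfrak R_T\le G+\sqrt T+1$. Moreover, for every fixed $\lambda\in[0,1]$,*
$$\mathbb E\sum_{t\le\tau}\big[r^*-L(p_t,\lambda;f_0)\big]\le G+\sqrt T+C. \tag{6}$$

**Proof of Proposition 1.** For $\lambda\in[0,1]$, the update gives
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2(\lambda_t-\lambda)(x_0-d_t)/\sqrt T+1/T.$$
Hence $\sum_{t\le\tau}(\lambda_t-\lambda)(x_0-d_t)\le\sqrt T$ on every path. Put $X(\lambda)=\sum_{t\le\tau}[r^*-p_td_t-\lambda(x_0-d_t)]$. Whether $t\le\tau$ is known before period $t$, so
$$\mathbb E\max_{\lambda\in[0,1]}X(\lambda)\le G+\sqrt T.$$
Replacing $f_t$ by $f_0$ changes $L$ by at most $c_t$, which proves (6).

If $\tau=T$, the realized regret is $X(0)$. If $\tau<T$, then
$$\sum_{t\le\tau}(d_t-x_0)\ge(T-\tau)x_0-1\ge(T-\tau)r^*-1,$$
so the realized regret is at most $X(1)+1$. □

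### 5.2. Scores for Sufficient and Insufficient Inventory

Let $N=\lceil\sqrt T\rceil$ and $y_k=\underline p+k\omega/N$. The set $\mathcal H$ contains two hypotheses for each $k=0,\dots,N-1$.

- Hypothesis $(o,k)$ is *true* if $R$ is concave on $[\underline p,y_k]$ and $f_0(y_k)\le x_0$. Its *value* is $R(y_k)$.
- Hypothesis $(c,k)$ is *true* if $f_0(y_k)\ge x_0$. Its *value* is $y_kx_0$.

**Lemma 3.** *Under Assumption 1, some true hypothesis $h^*$ has value at least $r^*-1/N$.*

**Proof of Lemma 3.** Choose $k\le N-1$ with $y_k\le p^*\le y_{k+1}$. If $f_0(y_k)\ge x_0$, take $(c,k)$, whose value is at least $p^*x_0-1/N$. Otherwise $f_0(p^*)\le f_0(y_k)<x_0$, so $R$ is concave on $[\underline p,p^*]$. Then $(o,k)$ is true, and its value is at least $y_kf_0(p^*)\ge r^*-1/N$. □

A true hypothesis determines the sign of $f_0-x_0$ on one side of its price. We will assign each inventory term to hypotheses that determine its sign, using the following coupling.

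**Lemma 4.** *Let $w_k>0$ and $\nu(b)\ge0$ be indexed by the same finite interval of integers. Suppose that $\sum_{i\le b}\nu(i)\le c\sum_{i\le b}w_i$ for all $b$. Then there are vectors $B_k\ge0$, supported on $\{b\ge k\}$, with $\|B_k\|_1\le c$ and $\sum_kw_kB_k=\nu$. The same holds with the order of the indices reversed.*

**Proof of Lemma 4.** Starting at zero, lay out consecutive intervals of lengths $cw_k$. Do the same with lengths $\nu(b)$. Let $w_kB_k(b)$ be the length of the overlap between the $k$th interval of the first family and the $b$th of the second. By assumption, the first family covers the second, and the overlap is zero when $b<k$. □

We can now construct the scores described in the introduction.

**Lemma 5.** *Fix $\lambda\in[0,1]$ and weights $w_h\ge\gamma$ on $\mathcal H$ with sum at most one. Without knowing $f_0$, one can construct a nonnegative measure $\nu$ on prices and scores $s_h(f)=\alpha_h+\sum_p\beta_h(p)f(p)$ with the following properties.*

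1. *$\nu$ has mass $\sum_hw_h$ and has $O(\log(N/\gamma))$ atoms.*
2. *$\sum_hw_hs_h(f)=\sum_p\nu(p)L(p,\lambda;f)$ for every function $f$.*
3. *If $f_0$ is nonincreasing and $h$ is true, then $s_h(f_0)$ is at least the value of $h$.*
4. *$|s_h(f)|\le4$ for every $[0,1]$-valued $f$. Also, $\|\beta_h\|_1\le5$ and $\sum_hw_h|\beta_h(p)|\le8\nu(p)$ for every $p$.*

**Proof of Lemma 5.** We treat three groups of hypotheses separately and add the resulting measures. An index $b$ is identified with the price $y_b$.

*Hypotheses $(o,k)$.* Apply Lemma 2 to their weights to obtain $A_k$ and $\nu^o$. By its fourth property, Lemma 4 applies with $c=3/2$ and gives $B_k$. Set
$$s_{(o,k)}(f)=\sum_bA_k(b)\,y_bf(y_b)+\lambda\sum_bB_k(b)\big(x_0-f(y_b)\big).$$
Both $A_k$ and $B_k$ have weighted sum $\nu^o$, which gives property 2.

Suppose that $(o,k)$ is true. At $f=f_0$, the first sum is at least $R(y_k)$ by Lemma 2. The second is nonnegative because it involves only $b\ge k$. This gives property 3.

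For $[0,1]$-valued $f$, the two terms lie in $[-1,2]$ and $[-\frac32,\frac32]$, respectively. The coefficient bounds in property 4 hold with constants $3+\frac32$ and $7+1$.

*Hypotheses $(c,k)$ with $y_k<\lambda$.* If there are any, then $\lambda$ is a feasible price. Put their total weight on that price, and give each the constant score $\lambda x_0=L(\lambda,\lambda;f)$. This score is at least $y_kx_0$.

*Hypotheses $(c,k)$ with $y_k\ge\lambda$.* All indices in this part range over this group. Write $v_k$ for the weights and $V_k=\sum_{i\ge k}v_i$. Let $b(k)$ be the largest index $b$ with $\lfloor\log_2V_b\rfloor=\lfloor\log_2V_k\rfloor$, and put $\nu^c=\sum_kv_ke_{b(k)}$. This measure has $O(\log(1/\gamma))$ atoms.

Fix $b$, and let $k_0$ be the least index with $b(k_0)\ge b$. Then $k_0\le b\le b(k_0)$, so
$$\sum_{i\ge b}\nu^c(i)=V_{k_0}\le2V_b.$$
The reversed form of Lemma 4 gives vectors $D_k\ge0$, supported on $\{b\le k\}$, with $\|D_k\|_1\le2$ and $\sum_kv_kD_k=\nu^c$. Set
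$$s_{(c,k)}(f)=y_{b(k)}x_0+\sum_bD_k(b)(y_b-\lambda)\big(f(y_b)-x_0\big).$$
The second expression for $L$ gives property 2. If $(c,k)$ is true, each summand is nonnegative at $f_0$, because $\lambda\le y_b\le y_k$. Since $b(k)\ge k$, property 3 follows. The three bounds in property 4 hold with constants $3$, $2$, and $1$. □

## 6. A Single Policy for the General Inventory Setting

### 6.1. Key Ideas

We run Follow-the-Regularized-Leader (FTRL) over two families of experts. The first is $\mathcal H$, with an entropy regularizer. The second consists of about $T^{1/4}$ fixed prices, called *arms*, with a Tsallis regularizer.

For smooth demand, a mixture of two adjacent arms is accurate enough, and learning it costs $O(\sqrt T)$. For other curves the arms can be expensive. Their cost is controlled by an observable quantity, so the policy discards them once this quantity passes a threshold. The threshold has the same order as the cost of restarting. A restart caused by noise or outliers therefore increases the bound by only a constant factor.

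### 6.2. The Policy

Fix $\theta\in[1,\ln T]$, and set
$$K=\lceil T^{1/4}\rceil,\qquad \gamma=\frac1{2NT},\qquad \eta=\frac{\theta}{\sqrt T\ln T},\qquad \bar Z=\frac{\sqrt T\ln^2T}{\theta}.$$
Arm $i\in\{0,\dots,K\}$ has price $q_i=\underline p+i\omega/K$. Below, $h$ ranges over hypotheses, $i$ over the arms currently present, and $j$ over both. Define
$$\Psi_t(w)=\frac1\eta\sum_h\varphi(w_h)-\sqrt t\sum_i\sqrt{w_i},\qquad \varphi(x)=x\ln\frac x\gamma-x+\gamma\ge0.$$
A weight vector is *feasible* if it is a probability vector with $w_h\ge\gamma$ for all $h$.

**Algorithm 1** (Primal–Dual FTRL with Extrapolated Scores)

Start stage 1 with all experts, $S=0$, and $\lambda_1=0$. In each active period $t$:

1. Let $w_t$ minimize $\langle S,w\rangle+\Psi_t(w)$ over feasible $w$. Put $z_t=\sum_i\sqrt{w_{t,i}/t}$.
2. Apply Lemma 5 to $\lambda_t$ and $(w_{t,h})_h$, obtaining $\nu_t$ and scores $s_{t,h}$. Give arm $i$ the score $s_{t,i}(f)=L(q_i,\lambda_t;f)$.
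3. Draw $p_t$ from $\pi_t=\nu_t+\sum_iw_{t,i}\delta_{q_i}$, where $\delta_q$ is the point mass at $q$. Observe $d_t$.
4. Write $s_{t,j}(f)=\alpha_j+\sum_p\beta_j(p)f(p)$, and let $\beta_j^\pm\ge0$ be the positive and negative parts of $\beta_j$. Set
$$\widehat\ell_{t,j}=4-\alpha_j-\sum_p\beta_j^+(p)+\frac{\beta_j^+(p_t)(1-d_t)+\beta_j^-(p_t)d_t}{\pi_t(p_t)}.$$
5. Add $\widehat\ell_t$ to $S$, and compute $\lambda_{t+1}$ by (5).
6. If this is stage 1 and $z_1+\dots+z_t>\bar Z$, delete the arms, reset $S=0$, and begin stage 2.

The policy uses neither $C$ nor any constant from Assumption 2. In stage 1 all arm weights are positive, because $-\sqrt x$ has derivative $-\infty$ at zero. In stage 2 we have $z_t=0$.

We record three facts about the estimates. The quantity $\alpha_j+\sum_p\beta_j^+(p)$ is the maximum of $s_{t,j}$ over $[0,1]$-valued functions, so it is at most $4$. Also, $\pi_t(p)>0$ whenever $\beta_j(p)\ne0$. Therefore
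$$\widehat\ell_{t,j}\ge0,\qquad \mathbb E_t\widehat\ell_{t,j}=4-s_{t,j}(f_t),\qquad \mathbb E_t\widehat\ell_{t,j}^{\,2}\le64+\sum_p\frac{\beta_j(p)^2}{\pi_t(p)}. \tag{7}$$
The last bound adds the squared mean to the second moment of the fraction in step 4. In addition, property 2 of Lemma 5 gives
$$\mathbb E_tL(p_t,\lambda_t;f_t)=\langle w_t,s_t(f_t)\rangle. \tag{8}$$

### 6.3. Regret Analysis

We start with the usual FTRL inequality for nonnegative losses.

**Lemma 6.** *For either stage and every vector $u$ feasible in that stage,*
$$\sum_t\langle\widehat\ell_t,w_t-u\rangle\le\frac1\eta\sum_h\varphi(u_h)+\sum_t(z_t+U_t),$$
*where $t$ ranges over the stage and*
$$U_t=\frac\eta2\sum_hw_{t,h}\widehat\ell_{t,h}^{\,2}+\frac2{\sqrt t}\sum_iw_{t,i}^{3/2}\widehat\ell_{t,i}^{\,2}.$$

Put $Z=\sum_{t\le\tau}z_t$. The next lemma bounds $G$ first against a true hypothesis and then against a mixture of arms.

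**Lemma 7.** *Under Assumption 1, $G\le O(\bar Z+C)$. Suppose in addition that a distribution $u$ on the arms and a number $\xi\ge0$ satisfy $\sum_iu_iL(q_i,\lambda;f_0)\ge r^*-\xi$ for all $\lambda\in[0,1]$. Then*
$$G\le T\xi+O\big(\theta\sqrt T+C+\mathbb EZ\big). \tag{9}$$

**Proof of Lemma 7.** By Lemma 5,
$$\sum_hw_{t,h}\sum_p\frac{\beta_h(p)^2}{\pi_t(p)}\le40\sum_p\frac{\nu_t(p)}{\pi_t(p)}=O(\log T).$$
For an arm, (7) gives $\mathbb E_t\widehat\ell_{t,i}^{\,2}\le65/w_{t,i}$. Hence $\mathbb E_tU_t=O(\theta/\sqrt T+z_t)$.

Let $G_n$ be the contribution of stage $n\in\{1,2\}$ to $G$, and let $P_n$ be the probability that this stage is nonempty. Take a fixed distribution $u$ on its experts such that $\langle u,s_t(f_0)\rangle\ge r^*-\xi$ throughout the stage. The vector $u'=(1-1/T)u+\gamma\mathbf 1_{\mathcal H}$ is feasible, and the bounds on the scores give
$$\langle u',s_t(f_t)\rangle\ge r^*-\xi-5c_t-8/T.$$
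By (7) and (8),
$$\mathbb E_t\big[r^*-L(p_t,\lambda_t;f_t)\big]\le\mathbb E_t\langle\widehat\ell_t,w_t-u'\rangle+\xi+5c_t+8/T.$$
Whether period $t$ belongs to the stage is known before that period. We may therefore sum over the stage and apply Lemma 6:
$$G_n\le T\xi+\frac{P_n}\eta\sum_h\varphi(u'_h)+O\big(\theta\sqrt T+C+\mathbb EZ\big). \tag{10}$$

First let $u$ be the point mass at $h^*$. Lemmas 3 and 5 allow $\xi=1/N$. Since $\varphi(\gamma)=0$, we have $\sum_h\varphi(u'_h)\le\ln(1/\gamma)$. Thus
$$G_n\le O\big(P_n\bar Z+\theta\sqrt T+C+\mathbb EZ\big). \tag{11}$$
Step 6 ensures that $Z\le\bar Z+\sqrt{K+1}=O(\bar Z)$, and $\theta\sqrt T\le\bar Z$. This proves the first claim.

For the second claim, apply (10) to stage 1 with the given mixture of arms. Then $u'_h=\gamma$ for all $h$, so the entropy term vanishes. For stage 2, use (11). That stage occurs only if $Z>\bar Z$, so Markov's inequality gives $P_2\bar Z\le\mathbb EZ$. □

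It remains to control $\mathbb EZ$ for smooth demand. Chen and Wang split the arms into a near set and a far set that are fixed over time, which leads to a harmonic sum. Letting the split vary with $t$ avoids this logarithm.

**Lemma 8.** *Fix a price $p^*$, and put $Q=\mathbb E\sum_{t\le\tau}(p_t-p^*)^2$. For every $\zeta>0$,*
$$\mathbb EZ\le\zeta Q+O\big((1+(\zeta\omega^2)^{-1/3})\sqrt T\big).$$

We can now prove the main theorem.

**Theorem 1.** *For every $T\ge3$, $x_0\in(0,1]$, $\theta\in[1,\ln T]$, and every adversary, Algorithm 1 has the following guarantees.*

*(a) Under Assumption 1,*
$$\mathfrak R_T\le O\Big(\frac{\sqrt T\ln^2T}{\theta}+C\Big).$$

*(b) Under Assumption 2, with $\kappa=(M\overline L_p\omega)^2+(\sigma\underline L_p\omega)^{-2/3}$,*
$$\mathfrak R_T\le O\big((\theta+\kappa)\sqrt T+C\big).$$

*The hidden constants are absolute. With at most $\varepsilon T$ outlier periods, $C$ may be replaced by $\varepsilon T$.*

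**Proof of Theorem 1.** Part (a) follows from Proposition 1 and Lemma 7.

For part (b), note that $r^*=\max_{d\le x_0}r(d)$. Let $d^*>0$ be the maximizer, and put $p^*=f_0^{-1}(d^*)$ and $\lambda^*=r'(d^*)$. The derivative is one-sided if $d^*=1$. Optimality gives $\lambda^*\ge0$ and $\lambda^*(x_0-d^*)=0$. Concavity and $r(0)=0$ give $\lambda^*\le r(d^*)/d^*\le1$.

Put $\mu=\sigma^2\underline L_p^2/2$. For any price $p$, with $d=f_0(p)$,
$$r^*-L(p,\lambda^*;f_0)=r(d^*)+r'(d^*)(d-d^*)-r(d)\ge\mu(p-p^*)^2.$$
By (6),
$$\mu Q\le G+\sqrt T+C. \tag{12}$$

Choose adjacent arms with $q_i\le p^*\le q_{i+1}$, and mix them so that mean demand is exactly $d^*\le x_0$. Their demand rates differ by at most $\overline L_p\omega/K$. Since $r''\ge-M^2$, the mixture has mean revenue at least $r^*-\xi$, where $\xi=(M\overline L_p\omega)^2/(8K^2)$. It therefore satisfies the condition of Lemma 7, and $T\xi\le\kappa\sqrt T$.

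Assumption 1 holds by Lemma 1, so (9) gives an absolute constant $a>0$ with
$$G\le\kappa\sqrt T+a\big(\theta\sqrt T+C+\mathbb EZ\big).$$
Apply Lemma 8 with $\zeta=\mu/(2a)$, and then (12), to obtain
$$G\le\tfrac12G+O\big((\theta+\kappa)\sqrt T+C\big).$$
Since $G$ is finite, we can rearrange. Proposition 1 completes the proof. □

**Remark 1.** With $\theta=1$, part (b) removes all logarithmic factors from Theorem 4 of Chen and Wang (2023). It also removes the conditions $p^c\ne p^o$ and $\varepsilon\le T^{-\alpha}$, the requirement that $T$ be large, and the dependence on $x_0$. Part (a) shows that the same policy retains the rate $\widetilde O(\sqrt T+\varepsilon T)$ uniformly over all regular curves. In both parts, the cost per outlier is bounded by an absolute constant.

## 7. Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all large $T$ and every policy. Each part uses a fixed price interval and $x_0=1$. In parts (a) and (c), the constants of Assumption 2 do not depend on $T$.*

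*(a) For every $\varepsilon\in[0,1]$, some instance satisfying Assumption 2, with at most $\varepsilon T$ outliers, has $\mathfrak R_T\ge c(\sqrt T+\varepsilon T)$.*

*(b) Some instance satisfying Assumption 1, with no outliers, has $\mathfrak R_T\ge c\sqrt{T\ln T}$.*

*(c) Some deterministic sequence $f_1,\dots,f_T$, each member of which satisfies Assumption 2, has*
$$\max_p\sum_{t=1}^Tpf_t(p)-\mathbb E\sum_{t=1}^Tp_td_t\ge cT^{3/5}.$$

Part (a) is Theorem 5 of Chen and Wang (2023). We include the standard argument only to confirm that the smoothness constants can be held fixed. It shows that Theorem 1(b) with $\theta=1$ has the exact minimax order.

Part (b) shows that the logarithm in Theorem 1(a) cannot be removed entirely. With $\theta=\ln T$, the upper bound is within a factor $O(\sqrt{\log T})$ of optimal. It is optimal up to a constant once $\varepsilon T\ge\sqrt T\ln T$.

Chen and Wang (2023, Section 3.2) ask whether $\widetilde O(\sqrt T)$ regret is attainable against the best fixed price in hindsight. Part (c) shows that it is not, even if every period's curve satisfies Assumption 2. Its proof combines a bump construction of the kind used by Wang et al. (2021) with two such curves whose average has flat revenue on an interval.

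## 8. Conclusion

For smooth demand with strongly concave revenue, the minimax regret of pricing with limited inventory and an unknown fraction of outliers is $\Theta(\sqrt T+\varepsilon T)$. The policy that attains it also has square-root regret, up to logarithms, under one-sided concavity alone. Two questions remain open. One is the gap between $\sqrt{T\log T}$ and $\sqrt T\log T$ under Assumption 1. The other is whether regular curves require any logarithm, since the instances in Theorem 2(b) are not regular.

# Proofs of Statements

## EC.1. Proof of Lemma 1

A maximizer $p^*$ exists by continuity. Suppose that $d^*=f_0(p^*)<x_0$. Then $d^*>0$, and $d^*$ maximizes $r$ on $[0,x_0]$. By concavity, $r$ is nonincreasing on $[d^*,1]$. Hence $R$ is nondecreasing on $[\underline p,p^*]$.

The map $v\mapsto vr(1/v)=f_0^{-1}(1/v)$ is increasing on $[1,\infty)$. It is concave because it is a perspective of $r$. Its inverse $1/f_0$ is therefore convex.

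Take $\underline p<p_1<p_2\le p^*$, and let $a+bp$ be the chord of $R$ between these prices. Then $b\ge0$ because $R$ is nondecreasing. Also $a>0$, because $a/p+b$ agrees with the strictly decreasing function $f_0$ at both endpoints. So $p/(a+bp)$ is concave on $[p_1,p_2]$ and agrees with the convex function $1/f_0$ at the endpoints. It follows that $1/f_0(p)\le p/(a+bp)$ on this interval, that is, $R(p)\ge a+bp$. Continuity extends the conclusion to $p_1=\underline p$. □

## EC.2. Proof of Lemma 6

Let the stage consist of periods $t_0,\dots,t_1$. Let $F_t$ be the objective in step 1 of Algorithm 1, and let $D_t$ be the Bregman divergence of $\Psi_t$. First-order optimality gives $F_t(w)\ge F_t(w_t)+D_t(w,w_t)$ for every feasible $w$.

Each coordinate $\psi$ of $\Psi_t$ has a positive, decreasing second derivative. Thus, for $\ell\ge0$, $x>0$, and $y\ge0$,
$$\ell(x-y)-D_\psi(y,x)\le\frac{\ell^2}{2\psi''(x)}.$$
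Indeed, the left side is nonpositive if $y\ge x$, and otherwise $D_\psi(y,x)\ge\frac12\psi''(x)(x-y)^2$. The second derivatives are $1/(\eta x)$ for hypotheses and $\sqrt t\,x^{-3/2}/4$ for arms. Summing over coordinates gives
$$\langle\widehat\ell_t,w_t\rangle\le F_t(w)+\langle\widehat\ell_t,w\rangle-F_t(w_t)+U_t.$$

Use $w=w_{t+1}$ for $t<t_1$ and $w=u$ for $t=t_1$. Summing over $t$ yields
$$\sum_t\langle\widehat\ell_t,w_t-u\rangle\le\Psi_{t_1}(u)-\Psi_{t_0}(w_{t_0})+\sum_{t>t_0}(\Psi_{t-1}-\Psi_t)(w_t)+\sum_tU_t.$$
The first term is at most $\eta^{-1}\sum_h\varphi(u_h)$. We have $-\Psi_{t_0}(w_{t_0})\le z_{t_0}$, because either $t_0=1$ or there are no arms. Finally, $(\Psi_{t-1}-\Psi_t)(w_t)\le z_t$, because $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. □

## EC.3. Proof of Lemma 8

Let $\delta=\omega/K$ be the spacing of the arms. Fix $t$, and put $m=\lceil(\zeta^2\delta^4t)^{-1/3}\rceil$.

At most $3m$ arms lie within distance $m\delta$ of $p^*$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{3m/t}$ to $z_t$. For each remaining arm,
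$$\sqrt{w_{t,i}/t}\le\zeta w_{t,i}(q_i-p^*)^2+\frac1{4\zeta t(q_i-p^*)^2}.$$
Over these arms, $\sum_i(q_i-p^*)^{-2}\le2\delta^{-2}\sum_{n\ge m}n^{-2}\le4/(m\delta^2)$. Since $\pi_t(q_i)\ge w_{t,i}$, we obtain
$$z_t-\zeta\,\mathbb E_t(p_t-p^*)^2\le\sqrt{\frac{3m}t}+\frac1{\zeta\delta^2tm}\le\sqrt{\frac3t}+\frac{3}{(\zeta\delta^2)^{1/3}t^{2/3}}.$$
Sum over $t\le\tau$ and take expectations. The claim follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$, and $\delta^{-2}\le4\sqrt T/\omega^2$. □

## EC.4. Proof of Theorem 2

All demands below are Bernoulli, and inventory never restricts a sale because $x_0=1$. We use Pinsker's inequality, the chain rule for relative entropy, and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Call a curve $g$ *admissible* if it is $C^2$ on the closed price interval, goes from $1$ to $0$, and satisfies $g'<0$ and $2g'^2-gg''>0$. The second derivative of its revenue with respect to demand is $(2g'^2-gg'')/g'^3$, so it satisfies Assumption 2. All sufficiently small $C^2$ perturbations of $g$ with the same endpoint values satisfy that assumption with common constants.

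### EC.4.1. Part (a)

We follow the two-curve argument of Broder and Rusmevichientong (2012). On $[0,1]$, put $u=p-\frac12$ and $\delta=T^{-1/4}$, and consider
$$f^0(p)=1-p,\qquad f^1(p)=(1-p)(1+\delta pu).$$
For large $T$, both satisfy Assumption 2 with common constants. Since $f^1\ge(1-p)/2$ and $1-f^1\ge p/2$, we have $\mathrm{kl}(f^0(p),f^1(p))\le\delta^2u^2$.

Let $Y=\sum_t(p_t-\frac12)^2$. The regret under $f^0$ is $\mathbb E^0Y$. Suppose that it is at most $a\sqrt T$, where $a=2^{-20}$. The relative entropy between the two histories is then at most $a$. By Markov's and Pinsker's inequalities, $Y\le4a\sqrt T$ with probability at least $1/2$ under $f^1$.

The revenue under $f^1$ is $\frac14-u^2+\delta up^2(1-p)$. It is at most $\frac14+\delta|u|$ everywhere, and at least $\frac14+\delta^2/256$ at $u=\delta/16$. On the event above, the sum of revenue gaps is therefore at least
$$\sqrt T/256-\delta\sqrt{TY}\ge\sqrt T/512.$$
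The sum is always nonnegative, so one of the two curves gives regret $\Omega(\sqrt T)$.

Separately, take $f^0$ as the typical curve and set demand to zero in the first $\lfloor\varepsilon T\rfloor$ periods. This gives regret at least $\lfloor\varepsilon T\rfloor/4$. The larger of the two bounds proves (a).

### EC.4.2. A Testing Lemma

For the other two parts we use prices in $[1,6]$. Dividing prices by six restores our normalization.

**Lemma EC.1.** *Let $m\ge8$ and $0<\Delta\le\frac1{10}\sqrt{m/T}$. Let $F$ and $F_j=F+b_j/p$, for $1\le j\le m$, be demand curves such that $pF(p)\le1$, $0\le b_j\le\Delta$, and $\sum_jb_j\le2\Delta$. Suppose that $F_j\in[\frac15,\frac45]$ wherever $b_j>0$. Then every policy has expected revenue at most $T(1+\Delta/2)$ under some $F_j$.*

*Proof.* Put $X_j=(T\Delta)^{-1}\sum_tb_j(p_t)\in[0,1]$. Under $F$, some $j$ has $\mathbb EX_j\le2/m\le1/4$. Since $\mathrm{kl}(F(p),F_j(p))\le\frac{25}4\Delta b_j(p)$, the relative entropy between the histories under $F$ and $F_j$ is at most $\frac{25}{2}T\Delta^2/m\le\frac18$. Their total variation distance is at most $1/4$, so $\mathbb EX_j\le1/2$ under $F_j$. The expected revenue under $F_j$ is at most $T+T\Delta\,\mathbb EX_j$. □

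### EC.4.3. Part (b)

Let $m=\lfloor\frac14\log_2T\rfloor$ and $\Delta=\frac1{10}\sqrt{m/T}$. Put
$$F(p)=\min\{\tfrac12,\tfrac1p\},\qquad b_j(p)=\Delta2^j(p-2)\,\mathbf 1\{2\le p\le2+2^{-j}\}.$$
Summing a geometric series gives $\sum_jb_j\le2\Delta$.

The slope $s=\Delta2^j$ is at most $1/10$. On $[2,2+2^{-j}]$, the curve $F_j(p)=s+(1-2s)/p$ is decreasing and lies in $[\frac25,\frac12]$. It jumps downward after the right endpoint, so $F_j$ is nonincreasing on $[1,6]$.

Its revenue has slope $1/2$ up to $p=2$, and then slope $s$ up to its maximum $1+\Delta$ at $p=2+2^{-j}$. Thus Assumption 1 holds. By Lemma EC.1, some $F_j$ has regret at least $T\Delta/2=\Omega(\sqrt{T\ln T})$.

### EC.4.4. Part (c)

*Two curves whose average has flat revenue.* The curve $g_1(p)=(6-p)/5$ is admissible. Put
$$J(p)=\frac2p-g_1(p)=\frac{(p-3)^2+1}{5p}>0.$$
We have $J(1)=1$. On $[1,2]$,
$$J'<0,\qquad 2J'^2-JJ''=\frac{24-12p}{5p^3}+\frac2{25}>0.$$
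So $1/J$ has positive first and second derivatives on $[1,2]$. Both derivatives are bounded on $[1,6]$.

The function $(p-\frac32)_+^3/(6-p)$ has nonnegative first and second derivatives on $[1,6)$, and both are bounded away from zero on $[2,6)$. For a large enough constant $A$, therefore,
$$v(p)=\frac1{J(p)}+A\,\frac{(p-\frac32)_+^3}{6-p}$$
satisfies $v'>0$ and $v''>0$ on $[1,6)$. Define
$$g_2(p)=\frac1{v(p)}=\frac{6-p}{(6-p)/J(p)+A(p-\frac32)_+^3}.$$
The last expression is $C^2$ on $[1,6]$, with $g_2(1)=1$, $g_2(6)=0$, and $g_2'(6)<0$. On $[1,6)$ we have $g_2'<0$ and $2g_2'^2-g_2g_2''=g_2^3v''>0$. At $p=6$, the latter quantity is $2g_2'(6)^2>0$. Thus $g_2$ is admissible.

Since $g_2\le J$, with equality on $[1,\frac32]$, the average $F=(g_1+g_2)/2$ satisfies $pF(p)\le1$, with equality on that interval.

*Perturbations.* Fix a smooth function $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and has maximum one. Let $m=\lceil T^{1/5}\rceil$ and $\Delta=a/m^2$, where $a\le1/20$ is a small positive constant. For $1\le j\le m$, set
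$$b_j(p)=\Delta\,\phi\big(6m(p-\tfrac43)-j+1\big).$$
These functions have disjoint supports in $[\frac43,\frac32]$, and their $C^2$ norms are $O(a)$. For small enough $a$, the curves $g_{1,j}=g_1+2b_j/p$ and $g_2$ satisfy Assumption 2 with constants independent of $j$ and $T$.

We have $\Delta\le a\sqrt{m/T}$, and $F_j=F+b_j/p$ lies in $[\frac23,\frac45]$ wherever $b_j>0$. So Lemma EC.1 applies. Take the index $j$ that it provides, and draw each $f_t$ independently and uniformly from $\{g_{1,j},g_2\}$.

The policy then faces Bernoulli demand with mean $F_j$, so its expected revenue is at most $T(1+\Delta/2)$. A fixed price at the peak of $b_j$ earns $T(1+\Delta)$ in expectation. The regret in hindsight, averaged over the random sequence, is therefore at least $T\Delta/2=\Omega(T^{3/5})$. Some deterministic sequence attains at least this average. □
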